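# Linear Programming Lower Bounds for Network Design with Orientation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum cost $k$-arc-connected subgraph problem with orientation constraints, at most one arc may be bought between any two nodes. Khanna, Naor and Shepherd rounded the cut relaxation within a factor $2k$ while giving up one unit of connectivity, and conjectured that it yields a constant factor with no such loss. Singh and Végh refuted the conjecture. We show that no small linear relaxation can take the place of the cut relaxation. For large $n$ and $4\le k\le n^{1/300}$, every relaxation for the complete $n$-node digraph that has at most $2^{n^{1/300}}$ inequalities, chosen independently of the costs, has integrality gap $\Omega(k)$. At the top of this range the gap is $n^{\Omega(1)}$. The bound is unconditional, allows any number of auxiliary variables, and uses only costs 0 and 1. Without orientation constraints, a relaxation of polynomial size has gap at most 2 for every $k$.

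## 1 Introduction

Let $D=(V,A)$ be the complete digraph on $n$ nodes, with nonnegative arc costs $c$. A *digon* is a pair of opposite arcs. A subgraph satisfies the *orientation constraints* if it contains no digon. Linear programming handles each of the following two problems well.

(A) Find a cheapest spanning subgraph that is $k$-arc-connected.

(B) Find a cheapest subgraph without digons that has $k$ arc-disjoint paths from a given root to every other node.

The cut relaxation of (A) has integrality gap at most 2, because (A) splits into two rooted problems with integral relaxations [9, 14]. Khanna, Naor and Shepherd [12] proved that the cut relaxation of (B) is integral. Our subject is the problem that takes its requirement from (A) and its restriction from (B).

(AB) Find a cheapest spanning subgraph that is $k$-arc-connected and has no digon.

With $\delta^+(S)$ denoting the arcs that leave $S$, this is the integer program

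$$
(I)\qquad
\begin{aligned}
\min\ \ & c\cdot x\\
& x(\delta^+(S))\ge k && \text{for } \emptyset\ne S\subsetneq V,\\
& x_{uv}+x_{vu}\le 1 && \text{for distinct } u,v\in V,\\
& x\in\{0,1\}^A .
\end{aligned}
$$

It is the basic example of a crossing supermodular requirement in the framework of [12]. That paper gives a 4-approximation for $k=1$. For general $k$, it rounds a fractional solution to a $(k-1)$-arc-connected subgraph without digons at $2k$ times the cost. It ends with a conjecture on basic solutions that would give a constant factor at full connectivity.

Singh and Végh [18] disproved the conjecture by showing that the cut relaxation has gap $\Omega(n)$ already for $k=2$. Their example concerns one relaxation. It leaves open whether further valid inequalities, auxiliary variables or lift-and-project steps restore a constant gap.

### 1.1 Our Problem

We ask this question for all linear relaxations at once. Fix $n$ and $k$. A *relaxation* of (I) is a polyhedron $Q$, in the variables $x$ and any number of auxiliary variables, whose projection to $x$ contains every feasible solution of (I). Its *size* is the number of inequalities describing it. Equations are not counted, and the description need not be efficiently computable. The costs enter only through the objective, and we write $\mathrm{LP}_Q(c)$ for the infimum of $c\cdot x$ over $Q$.

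Cut constraints can be expressed by flows to and from a root, so the cut relaxation has polynomial size in this sense. Applying $t$ rounds of the Sherali–Adams procedure to the flow formulation gives a relaxation of size $n^{O(t)}$.

This model is due to Yannakakis [19] and was developed for approximation by Braun, Fiorini, Pokutta and Steurer [3]. Lower bounds in it are known for clique [3], constraint satisfaction [4, 6, 13] and vertex cover [2], among other problems. We know of no earlier superconstant bound for (I).

### 1.2 Our Results

We prove that, for large $n$ and $4\le k\le n^{1/300}$, every relaxation of (I) of size at most $2^{n^{1/300}}$ has integrality gap at least $k/5000$ (Theorem 3). Thus the factor $2k$ and the unit loss in [12] cannot both be improved substantially. A rounding that keeps full connectivity must lose $\Omega(k)$ against the value of any relaxation of this size. For $k=\lfloor n^{1/300}\rfloor$ the loss is polynomial in $n$. The bound persists even if the integral solution may contain digons at a surcharge of 1 each. We have not optimized the constants.

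The proof has two parts. Section 3 builds a network in which one purchased arc lets about $k/2$ units of flow pass, the flow being carried by the directions of other edges. The idea that one arc can be counted in many nested tight cuts comes from [18]. Labeling problems were encoded as fixed-charge flows in [5, 8], and padding a tree with free parallel edges appears in [16].

Sections 4 and 5 show that a small relaxation cannot certify that random instances of this flow problem are expensive. We use the hyperplane separation method (see [17]) with a truncated likelihood ratio, as in [1, 7]. We analyze it by partitioning sets into well-spread parts, following [10, 11, 13]. Brown-Cohen and Raghavendra [4] combined these two tools for random constraint satisfaction. To reach a polynomial gap we work over an alphabet of polynomial size, and give a direct proof in which spread is measured by counting edges of the constraint graph.

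## 2 Preliminaries

We use the following form of Bonami's inequality.

**Lemma 1** *Let $\xi_1,\xi_2,\dots$ be finitely many independent random variables with mean zero and $|\xi_i|\le K$. Let $P=\sum_{|T|=j}a_T\prod_{i\in T}\xi_i$. Then for every $r\ge2$,*

$$(\mathbb E|P|^r)^{1/r}\le (K\sqrt r)^{j}\Big(\sum_T a_T^2\Big)^{1/2}.$$

**Proof:** For variables uniform on $\{-K,K\}$, this follows from [15, Theorem 9.21]. In general, $|P|^r$ is convex in each variable separately, and a convex function on $[-K,K]$ lies below its chord. Hence replacing the variables one at a time by uniform variables on $\{-K,K\}$ cannot decrease $\mathbb E|P|^r$. □

Throughout, $n$ is larger than a suitable absolute constant, $d=\lfloor n^{1/300}\rfloor$, and $4\le k\le d$. We set

$$\Delta=\lfloor k/2\rfloor,\qquad \ell=d^5,\qquad N=\Delta\ell,\qquad m=d^{146},\qquad \rho=d^{-7},\qquad \theta=d^{-46}.$$

Note that $\Delta\ge2$ and $d^5\le N\le d^6$. For a vertex set $I$ of a multigraph, $E(I)$ is the set of edges with both ends in $I$.

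**Lemma 2** *There is a bipartite multigraph $\Gamma=(U,E)$ with $\ell$ vertices on each side, whose edges form $\Delta$ perfect matchings, such that $|E(I)|\le 2|I|$ whenever $|I|\le 9d$.*

**Proof:** Choose the matchings independently and uniformly. A set of $j\le 9d$ vertices has at most $\Delta j^2/4$ potential edges, each specified by a matching and two ends. Any $2j$ of these are all present with probability at most $(2/\ell)^{2j}$. Using $\binom Mt\le(3M/t)^t$, the probability of failure is at most

$$\sum_{j=1}^{9d}(2\ell)^j\Big(\frac{3\Delta j}{8}\Big)^{2j}\Big(\frac2\ell\Big)^{2j}\le\sum_{j\ge1}\Big(\frac{100}{d}\Big)^j<1. \qquad □$$

Fix such a $\Gamma$. It has $N$ edges, and we write each as $e=uv$ with $u$ on the left.

A *label* is a pair $(u,a)\in U\times[m]$. A *switch* is a triple $(e,a,b)\in E\times[m]\times[m]$. If $e=uv$, this switch *joins* the labels $(u,a)$ and $(v,b)$. A *table* $g$ gives each switch a value 0 or 1, and the switches of value 1 are *free*. An *assignment* is a vector $\sigma\in[m]^U$. For $e=uv$ put

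$$g_e(\sigma)=g(e,\sigma_u,\sigma_v),\qquad \mathrm{viol}(g,\sigma)=\sum_{e\in E}\big(1-g_e(\sigma)\big).$$

## 3 Arc Connectivity

The remainder of the paper proves the following result.

**Theorem 3** *Let $n$ be sufficiently large, let $4\le k\le n^{1/300}$, and let $Q$ be a relaxation of (I) of size at most $2^{n^{1/300}}$. Then there are $c\in\{0,1\}^A$ and $L>0$ such that $\mathrm{LP}_Q(c)\le L$, while every $k$-arc-connected spanning subgraph $H$ of $D$ satisfies*

$$c(H)+(\text{number of digons of }H)\ \ge\ \frac{k}{5000}\,L .$$

In this section we turn tables into cost vectors and assignments into feasible solutions. The construction has five steps, of which only the last depends on the table.

1. *The tree.* Form a tree $T$ by attaching disjoint paths, called *legs*, to a hub $h$. For each $e\in E$ and all $a,b\in[m]$, there are one-node legs $s_e$, $y_{e,a}$ and $z_{e,a,b}$. For each label there is a leg $p_1,q_1,\dots,p_\Delta,q_\Delta$, with $q_\Delta$ adjacent to $h$, called the *amplifier* of the label. We write $p_i^{u,a}$ and $q_i^{u,a}$ when the label must be named. A *branch* is the node set cut off from $h$ by deleting one edge of $T$. So a branch is either a one-node leg or an initial segment of an amplifier.

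2. *The links.* For each edge $e=uv$ in the $i$-th matching, and all $a,b\in[m]$, create the directed *links*
$$s_e\to p_i^{u,a},\qquad q_i^{u,a}\to y_{e,a},\qquad y_{e,a}\to z_{e,a,b},$$
$$z_{e,a,b}\to z_{e,a+1,b}\ \ (a<m),\qquad z_{e,m,b}\to p_i^{v,b},\qquad q_i^{v,b}\to h .$$
Each link is created once. We identify $y_{e,a}\to z_{e,a,b}$ with the switch $(e,a,b)$. Every amplifier node meets exactly one link. After each leg is contracted, the links form an acyclic network.

3. *The padding.* For a branch $S$, let $\mathrm{in}(S)$ and $\mathrm{out}(S)$ count the links entering and leaving it. Let $\kappa(S)=1$ if $S=\{s_e\}$ for some $e$, and $\kappa(S)=0$ otherwise. Along the tree edge of $S$, place $k-\mathrm{in}(S)-\kappa(S)$ parallel *padding arcs* leaving $S$. Along the same edge, place $k-\mathrm{out}(S)$ padding arcs entering $S$ if $S$ lies in an amplifier, and $k$ such arcs otherwise. Each of these multiplicities is at least $k-\Delta\ge k/2$.

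4. *The embedding in $D$.* The tree has $1+N+5Nm+Nm^2\le 2d^{298}$ nodes. We can therefore partition $V$ into *clusters* of size at least $2k+1$, one for each tree node. Order each cluster cyclically and take the *cluster arcs* from each node to the next $k$ nodes. They contain no digon, and they make the cluster $k$-arc-connected. (After fewer than $k$ nodes are deleted, each survivor still has an arc to the next survivor.) Give each padding arc and each link its own unordered pair of nodes between the appropriate clusters. This is possible because two clusters need at most $2k+1$ pairs. Each link now has a *forward* and a *backward* arc in $D$.

5. *The costs.* Given a table $g$, let $c_g$ be 0 on cluster arcs, padding arcs and both arcs of every link, with one exception: the forward arc of a switch that is not free costs 1. Every other arc of $D$ costs 1.

We identify a set of tree nodes with the union of its clusters. Given a subgraph $H$, call a link *active* if its forward arc is in $H$. Let $\mathrm{ex}(S)$ be the number of active links entering $S$ minus the number leaving $S$.

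Call an arc of $H$ between different clusters *extra* unless it is a padding arc, the forward arc of a link, or the backward arc of an inactive link. Let $X^+(S)$ and $X^-(S)$ count the extra arcs leaving and entering $S$.

Among the forward arcs of active links and the backward arcs of inactive links, exactly $\mathrm{in}(S)-\mathrm{ex}(S)$ leave $S$ and exactly $\mathrm{out}(S)+\mathrm{ex}(S)$ enter $S$. Adding the padding gives

$$|\delta_H^+(S)|\le k-\kappa(S)-\mathrm{ex}(S)+X^+(S)\quad\text{for every branch } S, \tag{1}$$

$$|\delta_H^-(S)|\le k+\mathrm{ex}(S)+X^-(S)\quad\text{for every branch } S \text{ of an amplifier}. \tag{2}$$

Equality holds in both if $H$ contains all padding arcs and the backward arc of every inactive link.

**Lemma 4** *For each assignment $\sigma$ there is a feasible solution $H_\sigma$ of (I) such that, for every table $g$,*
$$c_g(H_\sigma)=2\ell+\mathrm{viol}(g,\sigma).$$

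**Proof:** For each edge $e=uv$ in the $i$-th matching, put $a=\sigma_u$ and $b=\sigma_v$. Take the forward arcs of the links

$$s_e\to p_i^{u,a},\qquad q_i^{u,a}\to y_{e,a}\to z_{e,a,b}\to\cdots\to z_{e,m,b}\to p_i^{v,b},\qquad q_i^{v,b}\to h .$$

Take the backward arcs of all other links, together with all padding and cluster arcs. Finally, for each $u\in U$, take one extra arc from the cluster of $p_1^{u,\sigma_u}$ to the cluster of $h$. No link or padding arc joins these two clusters. The resulting subgraph $H_\sigma$ has no digon, and its cost is as stated.

A cut that splits a cluster is left by at least $k$ cluster arcs. Every other cut is a cut of $T$. If it contains two or more tree edges, each of them supplies at least $k/2$ leaving padding arcs. Only branches and their complements remain, and for these (1) and (2) hold with equality.

Every one-node leg is entered by $k$ padding arcs and has $\kappa+\mathrm{ex}=0$. Every branch of the amplifier of a label $(u,\sigma_u)$ has $\mathrm{ex}\in\{0,1\}$ and $X^+=1$. Every branch of any other amplifier has $\mathrm{ex}=0$. Hence all these cuts have at least $k$ arcs in both directions. □

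Call a table *sparse* if, for every set of at most $N/400$ labels, fewer than $N/2$ free switches join two labels of the set.

**Lemma 5** *Let $g$ be sparse and let $H$ be a $k$-arc-connected spanning subgraph of $D$. Let $C$ be $c_g(H)$ plus the number of digons of $H$. Then $C>N/800$.*

**Proof:** An extra arc either costs 1 or is the backward arc of an active link, and in the latter case it lies in a digon. So there are at most $C$ extra arcs. Call a label *open* if some extra arc has an end in its amplifier. At most $2C$ labels are open.

Consider a label that is not open. By (1) and (2), every branch of its amplifier has $\mathrm{ex}=0$. These branches grow one node at a time, and each node meets exactly one link. Hence no link at this amplifier is active.

By (1), every leg $S$ satisfies

$$\#\{\text{active links leaving }S\}\ \ge\ \#\{\text{active links entering }S\}+\kappa(S)-X^+(S). \tag{3}$$

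Put a token on each $s_e$ and process the legs in topological order. At each leg, send as many of its tokens as possible along distinct active links leaving it, and discard the rest. By (3), at most $X^+(S)$ tokens are discarded at $S$. The legs are disjoint, so at least $N-C$ tokens reach $h$.

Each of these tokens crosses an active switch, and no two cross the same one. A token that crosses $(e,a,b)$, where $e=uv$, passes through the amplifiers of $(u,a)$ and $(v,b)$. Both labels are therefore open. At most $C$ active switches are not free, so at least $N-2C$ free switches join open labels. If $C\le N/800$, this contradicts sparsity. □

## 4 Random Costs

From now on $g$ is random, with each switch free independently with probability $\rho$.

**Lemma 6** *The table $g$ is sparse with probability at least $1-d^{-N/10}$.*

**Proof:** It suffices to consider sets of exactly $t=\lfloor N/400\rfloor$ labels. There are at most $(2\ell m)^t\le d^{152N/400}$ of them. By Lemma 2, at most four edges join any two vertices of $\Gamma$, so at most $t^2$ switches join labels of a given set. Put $M=\lceil N/2\rceil$. The probability that at least $M$ of these switches are free is at most

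$$\binom{t^2}{M}\rho^M\le\Big(\frac{3t^2\rho}{M}\Big)^M\le(N\rho)^M\le d^{-N/2}.$$

The union bound finishes the proof. □

We next define signed weights under which assignments appear to have no violations. For $e\in E$ and $F\subseteq E$, let

$$\chi_e(g,\sigma)=\frac{g_e(\sigma)}{\rho}-1,\qquad \chi_F=\prod_{e\in F}\chi_e,\qquad w(g,\sigma)=\sum_{|F|\le4d}\chi_F(g,\sigma).$$

Without the limit on $|F|$, the sum would be the likelihood ratio for conditioning on $\mathrm{viol}(g,\sigma)=0$. With the limit,

$$|w(g,\sigma)|\le\sum_{j=0}^{4d}(N/\rho)^j\le d^{53d}. \tag{4}$$

For fixed $\sigma$, the variables $\chi_e$ are independent and have mean zero. In $\mathbb E_g[w\cdot(1-g_e(\sigma))]$, only the terms $F=\emptyset$ and $F=\{e\}$ survive, and they equal $1-\rho$ and $-(1-\rho)$. Therefore

$$\mathbb E_g[w(g,\sigma)]=1,\qquad \mathbb E_g[w(g,\sigma)\,\mathrm{viol}(g,\sigma)]=0. \tag{5}$$

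Our aim is to show that $w$ is almost nonnegative on every fixed set of assignments. The *density* of such a set is the fraction of $[m]^U$ that it occupies. Call a nonempty set $B\subseteq[m]^U$ *spread* if there is $I\subseteq U$ with $|I|\le d$ such that $\sigma_I$ is constant on $B$ and

$$\Pr_{\sigma\in B}[\sigma_J=\beta]\le\theta^{\,|E(I\cup J)|-|E(I)|} \tag{6}$$

for all $J\subseteq U-I$ with $|J|\le8d$ and all $\beta\in[m]^J$. Assignments are always drawn uniformly from the indicated set.

**Lemma 7** *Every set $Y\subseteq[m]^U$ can be partitioned into spread sets and a remainder of density at most $d^{-54d}$.*

**Proof:** It suffices to find a spread subset of any $Y$ of density $\gamma>d^{-54d}$, since we can remove it and repeat. Among all $I\subseteq U$ with $|I|\le9d$ and all $\alpha\in[m]^I$, maximize

$$\Pr_{\sigma\in Y}[\sigma_I=\alpha]\cdot\theta^{-|E(I)|}.$$

The empty set gives the value 1. By Lemma 2, the maximizer therefore satisfies

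$$1\le\gamma^{-1}m^{-|I|}\theta^{-2|I|}=\gamma^{-1}d^{-54|I|},$$

so $|I|<d$. Let $B=\{\sigma\in Y:\sigma_I=\alpha\}$. For $|J|\le8d$, the pair $(I\cup J,(\alpha,\beta))$ was also a candidate. Comparing it with the maximizer gives (6). □

Write $t^-=\max\{-t,0\}$.

**Lemma 8** *If $B$ is spread, then $\mathbb E_g\big[(\mathbb E_{\sigma\in B}\,w(g,\sigma))^-\big]\le2d^{-d}$.*

**Proof:** Let $I$ be the set in the definition of spread. By Lemma 2, $|E(I)|\le2d$. For $F\subseteq E-E(I)$ with $|F|\le4d$, put $P_F(g)=\mathbb E_{\sigma\in B}\,\chi_F(g,\sigma)$. In particular $P_\emptyset=1$.

**Claim 9** *With probability at least $1-d^{-54d}$, all these sets $F$ satisfy $|P_F(g)|\le d^{-14|F|}$.*

**Proof of Claim:** Fix $F$ of size $j\ge1$, and let $J$ consist of the ends of its edges that lie outside $I$. Then $|J|\le8d$ and $|E(I\cup J)|-|E(I)|\ge j$.

Regard $P_F$ as a polynomial in the independent variables $g(e,a,b)/\rho-1$. They have mean zero and absolute value at most $1/\rho$. Each $\beta\in[m]^J$ contributes a multilinear monomial of degree $j$ with coefficient $\Pr_{\sigma\in B}[\sigma_J=\beta]$. Different $\beta$ give different monomials, because every vertex of $J$ is an end of an edge of $F$.

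The coefficients sum to 1, and by (6) each is at most $\theta^j$. Their squares thus sum to at most $\theta^j$. Lemma 1 with $r=d^2$ gives

$$(\mathbb E|P_F|^r)^{1/r}\le\big(d\sqrt\theta/\rho\big)^j=d^{-15j}.$$

By Markov's inequality, $\Pr[|P_F|>d^{-14j}]\le d^{-rj}$. There are at most $d^{6j}$ sets of size $j$, and $\sum_{j\ge1}d^{(6-d^2)j}\le d^{-54d}$. □

We return to the lemma. For $t\ge0$ let

$$\Pi_t=\sum_{F'\subseteq E(I),\ |F'|\le t}\chi_{F'}.$$

For fixed $g$, this quantity is constant on $B$. Separating the edges inside $I$ from the others, we obtain

$$\mathbb E_{\sigma\in B}\,w(g,\sigma)=\sum_{F\subseteq E-E(I),\ |F|\le4d}P_F\,\Pi_{4d-|F|}. \tag{7}$$

If $t\ge2d$, then $\Pi_t$ equals $\Pi=\prod_{e\in E(I)}(1+\chi_e)$, which is nonnegative. For every $t$,

$$|\Pi_t|\le\prod_{e\in E(I)}(1+|\chi_e|)\le\rho^{-2d}=d^{14d}.$$

Suppose that the event of Claim 9 holds. Then $\sum_{|F|=j}|P_F|\le d^{-8j}$ for each $j\le 4d$. The terms of (7) with $|F|\le2d$ sum to at least $\Pi\cdot(1-\sum_{j\ge1}d^{-8j})\ge0$. The other terms have total absolute value at most

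$$d^{14d}\sum_{j>2d}d^{-8j}\le d^{-2d}.$$

When the event fails, we use (4). The expected negative part is therefore at most $d^{-2d}+d^{-54d}d^{53d}\le2d^{-d}$. □

**Lemma 10** *Let $\lambda$ be a function of the table and $\mu$ a function of the assignment, both with values in $[0,1]$. If $\sigma$ is uniform on $[m]^U$ and independent of $g$, then*

$$\mathbb E_{g,\sigma}\big[\lambda(g)\,\mu(\sigma)\,w(g,\sigma)\big]\ge-3d^{-d}.$$

**Proof:** The function $\mu$ is a convex combination of indicator functions, so we may assume that it is the indicator of a set $Y$. Partition $Y$ by Lemma 7. The partition does not depend on $g$. By Lemma 8, a spread part of density $\gamma$ contributes at least $-2\gamma d^{-d}$, and these densities sum to at most 1. By (4), the remainder contributes at least $-d^{-54d}d^{53d}=-d^{-d}$. □

## 5 Small Relaxations

We now combine the two parts, using Yannakakis's passage from linear programs to nonnegative factorizations [3, 19].

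**Proof of Theorem 3:** Let $R$ be the size of $Q$, and put $L=2\ell+1$. Since $\Delta\ge2k/5$ and $L\le5\ell/2$, we have $N/800\ge kL/5000$. By Lemma 5, it suffices to find a sparse table $g$ with $\mathrm{LP}_Q(c_g)\le L$. Suppose there is none.

For each assignment $\sigma$, fix a point of $Q$ that projects to the incidence vector of $H_\sigma$. Let $\mu_j(\sigma)\ge0$ be the slack of the $j$-th inequality at this point, and let $\mu_0(\sigma)=1$.

For sparse $g$, the inequality $c_g\cdot x\ge L$ is valid on $Q$. By linear programming duality, $c_g\cdot x-L$ agrees on $Q$ with a nonnegative combination of the slacks and the constant 1. Call its coefficients $\lambda_j(g)$, and set $\lambda_j(g)=0$ when $g$ is not sparse. By Lemma 4, for all $g$ and $\sigma$,

$$\mathbf 1[g\text{ is sparse}]\cdot\big(\mathrm{viol}(g,\sigma)-1\big)=\sum_{j=0}^R\lambda_j(g)\,\mu_j(\sigma). \tag{8}$$

Discard the terms in which $\mu_j$ is identically zero, and rescale the others so that $\max_\sigma\mu_j(\sigma)=1$. All terms are nonnegative and the left side is at most $N$. Hence $\lambda_j(g)\le N$ for all $j$ and $g$.

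Multiply (8) by $w(g,\sigma)$ and take expectations. By Lemma 10, the right side becomes at least $-3(R+1)Nd^{-d}$. Without the indicator, the left side would become exactly $-1$, by (5). By (4) and Lemma 6, the indicator changes this value by at most $Nd^{53d}d^{-N/10}\le1/2$. It follows that

$$R+1\ \ge\ \frac{d^{d}}{6N}\ \ge\ \frac{d^{\,d-6}}{6}.$$

For large $n$ this gives $R>2^{d+1}>2^{n^{1/300}}$, a contradiction. □

The proof uses only that the projection of $Q$ contains the solutions $H_\sigma$. The theorem therefore also covers relaxations tailored to the network of Section 3, provided they do not depend on which switches are free.

Theorem 3 does not cover semidefinite relaxations, or linear programs whose constraints are chosen after all the costs are known. It gives no superconstant bound for fixed $k$, so it does not decide whether a relaxation of polynomial size has bounded gap for $k=2$. Finally, it relies on exact connectivity: if one unit may be lost, every amplifier passes its flow without a purchased arc. A lower bound on the factor $2k$ in the presence of that loss would need a different construction.

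## References[1] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, *SIAM Journal on Computing*, **48** (2019).

[2] A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson, No small linear program approximates vertex cover within a factor $2-\epsilon$, *Mathematics of Operations Research*, **44** (2019).

[3] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, Approximation limits of linear programs (beyond hierarchies), *Mathematics of Operations Research*, **40** (2015).

[4] J. Brown-Cohen and P. Raghavendra, Extended formulation lower bounds for refuting random CSPs, *SODA* (2020).

[5] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula, Approximability of capacitated network design, *Algorithmica*, **72** (2015).

[6] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *Journal of the ACM*, **63** (2016).

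[7] S. F. de Rezende, A. Potechin, and K. Risse, Clique is hard on average for unary Sherali–Adams, *FOCS* (2023).

[8] G. Even, G. Kortsarz, and W. Slany, On network design problems: fixed cost flows and the covering Steiner problem, *ACM Transactions on Algorithms*, **1** (2005).

[9] A. Frank, Kernel systems of directed graphs, *Acta Sci. Math. (Szeged)*, **41** (1979).

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, Rectangles are nonnegative juntas, *SIAM Journal on Computing*, **45** (2016).

[11] M. Göös, T. Pitassi, and T. Watson, Query-to-communication lifting for BPP, *FOCS* (2017).

[12] S. Khanna, J. Naor, and F. B. Shepherd, Directed network design with orientation constraints, *SIAM Journal on Discrete Mathematics*, **19** (2005).

[13] P. Kothari, R. Meka, and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, *STOC* (2017).

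[14] V. Melkonian and É. Tardos, Approximation algorithms for a directed network design problem, *IPCO* (1999).

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] D. Pritchard, $k$-edge-connectivity: approximation and LP relaxation, arXiv:1004.1917 (2010).

[17] T. Rothvoß, The matching polytope has exponential extension complexity, *Journal of the ACM*, **64** (2017).

[18] M. Singh and L. A. Végh, Approximating minimum cost connectivity orientation and augmentation, *SIAM Journal on Computing*, **47** (2018); arXiv:1307.4164.

[19] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences*, **43** (1991).
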